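\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}

\title{The communication cost of data-driven confidence balls\\ for distributed nonparametric regression}
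\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide and conquer estimators of a regression function attain the minimax rate with little communication, and resampling the local estimates yields a confidence ball at almost no extra cost. The radius of that ball, however, is tied to a presumed smoothness. We determine, up to logarithmic factors, how many bits are needed for an $L_2$-ball that is honest over smoothness $s$ and has the minimax radius at a higher smoothness $t\le 2s$. Below a critical number of machines the ball costs no more than the estimator. Above it the cost can jump by a power of the sample size. For large local samples the ball then remains free exactly when $t\le 4s/3$ if the machines send independent messages, and exactly when $t\le 3s/2$ if they share a random seed. No amount of interaction improves on the latter threshold. For $t=2s$ and sufficiently many machines the ball is as expensive as pooling the data. The upper bounds are attained by one-round algorithms under unknown design and unknown heteroscedastic noise.
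\end{abstract}

\section{Introduction}\label{secintro}

Regression data are often too large for one computer, or are collected at many sites in the first place. We consider $n$ i.i.d.\ pairs $(X_i,y_i)$ with
\[
  y_i=f^*(X_i)+\varepsilon_i,\qquad X_i\in\X=[0,1]^d,
\]
where the design density $\pi$ and the law of the centered noise are unknown. The pairs are held by $P$ machines, $S=n/P$ on each. Averaging the local Kernel Ridge Regression (KRR) estimators retains the minimax rate over a wide range of $P$ \citep{zhang}. \citet{av20} observed that the same local estimators can be resampled to produce a frequentist $L_2$-ball, at a cost negligible next to that of the estimator. \citet{av21} carried the idea over to simultaneous intervals, and \citet{hadji} studied the coverage of aggregated Gaussian process posteriors.

The spread of the local estimators reveals their variance, but not their common bias. The resampling approach therefore relies on undersmoothing: a smoothness of $f^*$ is presumed, and the radius does not shrink if $f^*$ turns out to be smoother. One would like a radius that follows the actual error. For pooled data the extent to which this is possible is well understood. A ball that is honest over smoothness $s$ can have the minimax radius $n^{-t/(2t+1)}$ at smoothness $t\ge s$ if and only if $t\le 2s$ \citep{jll,cailow,rvdv,bullnickl}. We ask whether such a ball still comes for free once the data are distributed.

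We measure cost in communicated bits. The cost of point estimation has been studied in depth \citep{zhu,svz,barnes,caiwei,zaman,yuan}. Signal detection in Gaussian models was treated by \citet{actsignal}, \citet{svvz} and \citet{canonne}. Memory and communication lower bounds for testing discrete distributions are due to \citet{dgkr} and \citet{lilyu}. We are not aware of earlier results on the communication cost of honest adaptive confidence sets.

Our main result determines this cost up to logarithmic factors, for every $P\le n/\log n$ and every $t\in[s,2s]$. Let $D=n^{1/(2t+1)}$ be the effective dimension of the optimal estimator. If $P=O(D^{2-t/s})$, the ball costs as much as the estimator. For larger $P$, provided $S\ge D^{t/s}$, the number of bits per machine is
\[
\begin{array}{ll}
 D & \text{for the estimator alone,}\\[2pt]
 D+D^{2t/s-2} & \text{for the ball, with a shared seed or with arbitrary interaction,}\\[2pt]
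 D+D^{3t/(2s)-1} & \text{for the ball, with independent messages.}
\end{array}
\]
Thus certifying that the error is small can be polynomially more expensive than making it small. Theorem~\ref{thmain} also covers small local samples, and adaptation over a whole interval of smoothness levels.

The closest work is that of \citet{svvz}, who found the detection boundary for one-round protocols in the white noise model. For that model and those protocols, their lower bounds and the usual reduction of confidence sets to testing lead to the second terms displayed above. Three further difficulties have to be resolved here. A regression machine holds only $S$ observations, which changes the answer when $S<D^{t/s}$. The natural way to validate an estimator is to send it back to the machines, so the lower bound must allow interaction. Finally, a confidence ball needs an estimate of the distance from $f^*$ to a centre which the machines do not know when they speak, so a test of a fixed null hypothesis does not suffice.

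\subsection{Notation}
We write $\norm{\cdot}_2$ for the Lebesgue $L_2$-norm on $\X$ and $\norm{\cdot}$ for the Euclidean norm. The space $\mathcal H^s$ consists of the restrictions to $\X$ of functions in the $L_2$-Sobolev space of order $sd$ on $\R^d$, with the quotient norm. For $s>1/2$ it is the RKHS of a Mat\'ern kernel with eigenvalues of order $j^{-2s}$. Its ball of a fixed radius $R$ is denoted by $\F^s$, and $C_0$ is a bound on $\norm{f}_\infty$ over $\F^s$. For a smoothness $v$ we put
\[
  r_v=n^{-v/(2v+1)},\qquad D_v=n^{1/(2v+1)}.
\]
The smallest power of $2^d$ that is at least $x$ is denoted by $[x]$, and $a\wedge b=\min\{a,b\}$. Entropy $H$ and mutual information $\MI$ are measured in nats. Positive constants $c,C$ may change between occurrences. They depend only on the fixed parameters of the problem, never on $n$, $P$ or $f^*$. All statements are for sufficiently large $n$.

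\section{The algorithm}\label{secalg}

Fix $1/2<s\le u\le t\le 2s$. The ball is to be honest over $\F^s$ and to have a radius of order $r_v$ over $\F^v$ for every $v\in[u,t]$. Define
\begin{equation}\label{params}
  r=r_t,\qquad D=D_t,\qquad K=D^{t/s},\qquad P_*=D^2/K .
\end{equation}
We will use repeatedly that
\begin{equation}\label{relations}
  K^{-s}=r,\qquad r^2=D/n,\qquad 1\le P_*\le D\le D_u\le K,\qquad D_u^2=o(n).
\end{equation}
The number $K$ is the resolution beyond which a function of $\F^s$ cannot hide an error of larger order than $r$.

\paragraph{Records.} For $k$ a power of $2^d$, divide $\X$ into $k$ equal cubes, called cells. Let $\V_k$ be the space of functions that are polynomials of degree at most $\lceil 2sd\rceil$ on each cell, and let $\Pi_k$ be the orthogonal projection onto it. Let $\phi_j:\X\to\R^{d_0}$ list an orthonormal basis of these polynomials on cell $j$, extended by zero, so that $\norm{\phi_j(x)}^2\le Ck$. Put
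\[
  \G_k=\Big\{\sum_j\ip{a_j}{\phi_j}:\ \max_j\norm{a_j}\le C_0k^{-1/2}\Big\}.
\]
Functions in $\G_k$ are bounded by a constant, and $\Pi_kf^*\in\G_k$.

Each machine extracts four disjoint parts of size $S'=\lfloor S/4\rfloor$ from its sample. The \emph{record} of a part in cell $j$ consists of $j$ and the sums of $y_i\phi_j(X_i)$ and $\phi_j(X_i)\phi_j(X_i)^T$ over that part. Records of empty cells are not sent, so a part generates at most $S\wedge k$ records.

\paragraph{Candidate centres.} Let $\mathcal K$ be the set of powers of $2^d$ from $[D]$ to $[D_u]$. For every $k\in\mathcal K$ all machines send the records of their first parts. The server adds them up and divides by $PS'$, obtaining vectors $\hat b_j$ and matrices $\hat G_j$. It forms $\tilde G_j$ by raising to $\pi_-/2$ the eigenvalues of $\hat G_j$ that are smaller, where $\pi_-$ is a lower bound on $\pi$. The centre $\hat f_k$ is the projection of $\sum_j\ip{\tilde G_j^{-1}\hat b_j}{\phi_j}$ onto $\G_k$.

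\paragraph{Estimating the error of a centre.} Now take $\phi_j$ at the fine resolution $[K]$. For $g\in\G_k$, $k\in\mathcal K$, let
\[
  \beta_j=\int (f^*-g)\,\phi_j\,\pi,\qquad
  \hat\beta_j^{(a)}(G)=\frac{1}{|G|S'}\sum_i\big(y_i-g(X_i)\big)\phi_j(X_i),
\]
where the sum runs over the parts number $a$ of the machines in a set $G$. Since $g$ is a polynomial on cell $j$, the server can compute $\hat\beta_j^{(a)}(G)$ from records, which do not depend on $g$. Up to constant factors and an error of order $r^2$, the squared loss of $g$ equals $\norm{\beta}^2=\sum_j\norm{\beta_j}^2$. We estimate the latter by a statistic $\hat Q(g)$, in one of three ways.

\emph{The local scheme} is used when $P=O(P_*)$. It sets
\[
  \hat Q(g)=\frac1P\sum_{p=1}^P\sum_j\ip{\hat\beta_j^{(3)}(\{p\})}{\hat\beta_j^{(4)}(\{p\})}.
\]
As a function of $g\in\V_{[D_u]}$, the term of machine $p$ is a sum over the nonempty cells of resolution $[D_u]$. Each summand is a quadratic polynomial in the $d_0$ coefficients of $g$ on that cell. The machine sends these polynomials.

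\emph{The plain scheme} applies when $P\ge P_*$. Let $w=\lfloor\sqrt{P_*}\rfloor$. Form $w$ disjoint teams of $\lfloor P/w\rfloor$ machines and share the fine cells among them as evenly as possible. The team $G(j)$ in charge of cell $j$ sends the records of its third and fourth parts in that cell, and
\[
  \hat Q(g)=\sum_j\ip{\hat\beta_j^{(3)}(G(j))}{\hat\beta_j^{(4)}(G(j))}.
\]

\emph{The seeded scheme} also applies when $P\ge P_*$, and needs a common random seed. It is cheaper to let all the machines report on a few random cells than to let a few machines report on each cell. A random set of cells may miss a localized error, though. We therefore subsample at several rates, as \citet{indyk} do for frequency moments. Let $m$ be the largest integer with $2^m\le\max\{1,P_*/\log n\}$. The seed assigns to the cells i.i.d.\ levels $L_j\in\{0,\dots,m\}$ with $\Prob{L_j\ge\ell}=2^{-\ell}$. Let $G_\ell$ be the set of the first $\lceil2^{\ell-m}P\rceil$ machines, so that $G_m$ contains all of them.
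\begin{itemize}
\item For $\ell<m$, the machines of $G_\ell$ send the records of their second parts in the cells with $L_j\ge\ell$.
\item All machines send the records of their third and fourth parts in the cells with $L_j=m$.
\end{itemize}
Put $\eta_\ell=\kappa_0\sqrt{\log n/(|G_\ell|S')}$. Let $\ell_j$ be the smallest $\ell<m$ with $\norm{\hat\beta_j^{(2)}(G_\ell)}\ge2\eta_\ell$, and let $\ell_j=m$ if there is none. Then
\[
  \hat Q(g)=\sum_j2^{\ell_j}\ind{L_j\ge\ell_j}\,W_j,\qquad
  W_j=\begin{cases}\norm{\hat\beta_j^{(2)}(G_{\ell_j})}^2,&\ell_j<m,\\[2pt]
  \ip{\hat\beta_j^{(3)}(G_m)}{\hat\beta_j^{(4)}(G_m)},&\ell_j=m.\end{cases}
\]
The server sees cell $j$ at all levels up to $L_j$. It can therefore tell whether $\ell_j\le L_j$, and in that case it can compute $\ell_j$ and $W_j$.

\paragraph{The ball.} With any of the schemes the server computes
\begin{equation}\label{radius}
  \hat r_k^2=\kappa_2\big(\hat Q(\hat f_k)+2\kappa_1k/n\big)_+,\qquad k\in\mathcal K,
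\end{equation}
and returns the pair $(\hat f,\hat r)=(\hat f_k,\hat r_k)$ with the smallest radius. The constants $\kappa_0,\kappa_1,\kappa_2$ are chosen in Appendix~\ref{appvalid}. Real numbers are sent with $O(\log n)$ bits.

\begin{remark}
The ball can be centered at any estimator $\bar f$ built from the first parts, for instance at averaged KRR with an arbitrary regularization parameter. Let $g$ be the projection of $\bar f$ onto $\G_{[D_u]}$ and take the radius $\norm{\bar f-g}_2+\{\kappa_2(\hat Q(g)+2\kappa_1r^2)_+\}^{1/2}$. The projection is nonexpansive and maps $f^*$ to $\Pi_{[D_u]}f^*$. Hence, by Lemmas~\ref{lembeta} and~\ref{lemQ}, this radius is honest over $\F^s$ and is at most of order $\norm{\bar f-f^*}_2+r_v$ over $\F^v$, $v\in[u,t]$. No undersmoothing is involved.
\end{remark}

\section{Theoretical analysis}

\subsection{Assumptions}
The design density is not required to be smooth.
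\begin{assumption}[Design]\label{assdesign}
For known constants $0<\pi_-\le1\le\pi_+$ we have $\pi_-\le\pi\le\pi_+$ on $\X$.
\end{assumption}
The norm of $L_2(\pi)$ is then equivalent to $\norm{\cdot}_2$, and our results hold for either of them. The noise may depend on the covariates. Its scale is normalized, which loses nothing because $R$ is arbitrary.
\begin{assumption}[Noise]\label{assnoise}
For all $a\in\R$ we have $\E[\exp(a\varepsilon_1)\mid X_1]\le\exp(a^2/2)$.
\end{assumption}
The last assumption is the only restriction on the number of machines.
\begin{assumption}[Local sample size]\label{asssize}
$S\ge\log n$.
\end{assumption}

\begin{definition}
In an \emph{interactive} protocol the machines write bits on a public blackboard. A public random seed and the bits written so far determine who writes next and when the protocol stops. Each bit may also depend on the data and the private coins of its writer. The output is a possibly randomized function of the final transcript and the seed. The \emph{cost} is the maximal total number of bits written. A protocol is \emph{seeded} if each machine writes a single prefix-free message that ignores the other messages. It is \emph{plain} if, in addition, there is no seed.
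\end{definition}
Whatever a server could broadcast is a function of the blackboard and the seed, so feedback is free in the interactive model. Sending encoded local estimators to a server that averages and resamples them is a plain protocol.

\begin{definition}
Fix $\alpha\in(0,1/3)$ and $M>0$. An output $(\hat f,\hat r)$ is an \emph{$M$-adaptive ball} if, for all laws satisfying Assumptions~\ref{assdesign} and~\ref{assnoise},
\begin{align}
  \Prob{\norm{\hat f-f^*}_2\le\hat r}&\ge1-\alpha\quad\text{for all }f^*\in\F^s,\label{honest}\\
  \Prob{\hat r\le Mr_v}&\ge1-\alpha\quad\text{for all }f^*\in\F^v,\ v\in[u,t].\label{small}
\end{align}
An \emph{$M$-adaptive estimator} satisfies \eqref{small} with $\norm{\hat f-f^*}_2$ in place of $\hat r$.
\end{definition}

\subsection{Theoretical results}
We impose Assumptions~\ref{assdesign}--\ref{asssize} throughout, and we write
\[
  B_0=P\,(S\wedge D_u),\qquad B_1=\frac{P\,(S\wedge K)}{P_*},\qquad B_2=\frac{P\,(S\wedge K)}{\sqrt{P_*}} .
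\]
The first result describes the algorithm.

\begin{theorem}\label{thupper}
For suitable constants $\kappa_0,\kappa_1,\kappa_2$ and $M$, the algorithm of Section~\ref{secalg} returns an $M$-adaptive ball whose centre is an $M$-adaptive estimator. Its cost is at most
\begin{enumerate}
\item[(a)] $CB_0\log^3n$ with the local scheme, if $P=O(P_*)$;
\item[(b)] $C(B_0+B_1)\log^3n$ with the seeded scheme, if $P\ge P_*$;
\item[(c)] $C(B_0+B_2)\log^3n$ with the plain scheme, if $P\ge P_*$.
\end{enumerate}
The protocol is seeded in case (b) and plain in cases (a) and (c). In case (a) the constants depend on the bound on $P/P_*$.
\end{theorem}
The proof occupies Appendices~\ref{appcons} and~\ref{appvalid}. Its main step shows that each scheme estimates the squared loss of a fixed centre up to a constant factor and an additive error of order $r^2$. None of the three costs can be improved by more than a logarithmic factor.

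\begin{theorem}\label{thlower}
Fix any $M>0$ and consider an interactive protocol of cost $B$.
\begin{enumerate}
\item[(a)] If it returns an $M$-adaptive estimator or ball, then $B\ge cB_0/\log^2n$.
\item[(b)] If it returns an $M$-adaptive ball and $P/P_*\to\infty$, then $B\ge cB_1/\log^2n$.
\item[(c)] If in case (b) the protocol is plain, then $B\ge cB_2/\log^2n$.
\end{enumerate}
These bounds hold even if the design is known to be uniform and the noise is known to be standard Gaussian. Parts (b) and (c) use \eqref{small} only for $v=t$ and $f^*=0$.
\end{theorem}
Bounds of type (a) are known from the work on estimation cited in Section~\ref{secintro}, and we include a short proof for completeness. For (b) and (c) we let the regression function diffuse away from zero and follow the law of the transcript by It\^o's formula. Given the current function the machines are independent, so it is enough to bound one second derivative under a product measure. A similar use of a random walk appears in \citet{raztal} and \citet{gstw}.

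The derivative splits into terms within machines, which are negligible when $P\gg P_*$, and inner products between the scores of different machines. In case (b) we bound what a transcript can reveal about these inner products (Lemma~\ref{lemkey}). In case (c) we steer the diffusion towards the directions in which the messages currently carry little Fisher information. This is a state-dependent version of the least favourable priors of \citet{actinfo} and \citet{svvz}. The details are in Appendix~\ref{applower}.

Write $B\approx F$ if, for every sufficiently large fixed $M$, we have $cF/\log^2n\le B\le CF\log^3n$. Theorems~\ref{thupper} and~\ref{thlower} together give the main result.

\begin{theorem}\label{thmain}
Let $B_{\rm int}$, $B_{\rm seed}$ and $B_{\rm plain}$ be the minimal costs of an $M$-adaptive ball over interactive, seeded and plain protocols.
\begin{enumerate}
\item[(i)] If $P=O(P_*)$, then $B_{\rm int},B_{\rm seed},B_{\rm plain}\approx B_0$.
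\item[(ii)] If $P/P_*\to\infty$, then $B_{\rm int},B_{\rm seed}\approx B_0+B_1$ and $B_{\rm plain}\approx B_0+B_2$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lemcentre} and Theorem~\ref{thlower}(a), $B_0$ is, up to logarithms, the cost of minimax estimation over $\F^u$. We call the ball \emph{free} if its cost exceeds $B_0$ by at most a power of $\log n$. Comparing exponents yields the following.

\begin{corollary}\label{corfree}
Let $P/P_*\to\infty$ and $S\ge K$. The ball is free if and only if $t$ satisfies the following condition.
\[
\begin{array}{l|cc}
 &\text{interactive or seeded}&\text{plain}\\\hline
 u=t& t\le 3s/2& t\le 4s/3\\[4pt]
 u=s& t\le \dfrac{s(4s+3)}{2s+2}& t\le\dfrac{4s(s+1)}{2s+3}
\end{array}
\]
\end{corollary}
All four thresholds are strictly below $2s$. Beyond them the cost per machine jumps by a power of $n$ as $P$ passes the order $P_*$. The bootstrap bound of \citet{av20} requires $P\gg n^{2/(2s+1)}$, so its entire range of $P$ falls under case (ii).

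At the edge $t=2s$ we have $P_*=1$, and case (ii) applies as soon as $P\to\infty$. If moreover $P\ge n^{(4s-1)/(4s+1)}$, then $S\le K$ and $B_1=n$. Every protocol must then write $cn/\log^2n$ bits, which up to logarithms is the size of the whole dataset.

The gap persists on a single computer that reads the data as a stream.

\begin{corollary}
Suppose a randomized algorithm makes $q$ passes over the sample with $W$ bits of memory, and its final state and random seed determine an $M$-adaptive ball. Then $qW\ge cD^{2t/s-2}/\log^2n$.
\end{corollary}
\begin{proof}
Cut the stream into $P=\lfloor n/K\rfloor$ blocks of length at most $S=\lceil n/P\rceil$. Writing out the memory after each block gives an interactive protocol of cost $qPW$. Here $S\ge K$ and $P/P_*\to\infty$. Apply Theorem~\ref{thlower}(b), whose proof only needs that each machine holds at most $S$ observations and that $n\le PS\le2n$.
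\end{proof}
For comparison, the estimator $\hat f_{[D]}$ is minimax over $\F^t$ and needs one pass and $O(D\log n)$ bits of memory.

\section{A worked example}
We illustrate the exponents by a calculation; no simulation is involved. Take $d=1$ and $s=3$, which corresponds to the Mat\'ern kernel of index $5/2$, and let $P=\sqrt n$ and $u=t$. By Theorem~\ref{thmain} the optimal number of bits per machine is $n^e$ up to logarithms, with $e$ as follows.
\[
\begin{array}{l|ccccc}
 t&3&4&9/2&5&6\\\hline
 \text{estimator}&1/7&1/9&1/10&1/11&1/13\\
 \text{ball, interactive or seeded}&1/7&1/9&1/10&4/33&2/13\\
 \text{ball, plain}&1/7&1/9&1/8&3/22&2/13
\end{array}
\]
Estimation becomes cheaper as $t$ grows. The cost of the ball first falls and then rises, because a smaller radius obliges the protocol to rule out errors on finer scales.

\section{Conclusion and future work}
We have found the communication cost of honest adaptive $L_2$-balls in distributed regression up to logarithmic factors. Uncertainty quantification is free for few machines, or for a modest range of adaptation. Otherwise it dominates the cost of estimation, and interaction offers nothing beyond a shared seed.

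Several questions remain. Our bounds differ by a factor $\log^5n$. The radius \eqref{radius} uses the known bounds on the Sobolev norm, the design and the noise. Its coverage is at least $1-\alpha$, but is not claimed to be asymptotically exact. It would also be interesting to find the corresponding thresholds for $L_q$-balls with $2<q<\infty$, where localized errors carry more weight.

\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2020a)]{actsignal} J.~Acharya, C.~Canonne and H.~Tyagi. Distributed signal detection under communication constraints. \emph{COLT}, 2020.
\bibitem[Acharya et~al.(2020b)]{actinfo} J.~Acharya, C.~Canonne and H.~Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem[Aras et~al.(2019)]{aras} E.~Aras, K.-Y.~Lee, A.~Pananjady and T.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.
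\bibitem[Avanesov(2020)]{av20} V.~Avanesov. Data-driven confidence bands for distributed nonparametric regression. \emph{COLT}, 2020. arXiv:1912.06689.
\bibitem[Avanesov(2021)]{av21} V.~Avanesov. Uncertainty quantification for distributed regression. arXiv:2105.11425, 2021.
\bibitem[Barnes et~al.(2020)]{barnes} L.~Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem[Birman and Solomyak(1967)]{birman} M.~Birman and M.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 1967.
\bibitem[Bull and Nickl(2013)]{bullnickl} A.~Bull and R.~Nickl. Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields}, 2013.
\bibitem[Cai and Low(2006)]{cailow} T.~Cai and M.~Low. Adaptive confidence balls. \emph{Ann. Statist.}, 2006.
\bibitem[Cai and Wei(2022)]{caiwei} T.~Cai and H.~Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. \emph{Ann. Statist.}, 2022.
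\bibitem[Canonne and Nimitt(2026)]{canonne} C.~Canonne and Nimitt. Distributed Gaussian mean testing under communication constraints: messages, samples, and coins. arXiv:2605.29426, 2026.
\bibitem[Chakrabarti and Regev(2012)]{cr} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 2012.
\bibitem[Diakonikolas et~al.(2019)]{dgkr} I.~Diakonikolas, T.~Gouleakis, D.~Kane and S.~Rao. Communication and memory efficient testing of discrete distributions. \emph{COLT}, 2019.
\bibitem[Girish et~al.(2023)]{gstw} U.~Girish, M.~Sinha, A.~Tal and K.~Wu. Fourier growth of communication protocols for XOR functions. \emph{FOCS}, 2023.
\bibitem[Gross(1975)]{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem[Hadar et~al.(2019)]{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
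\bibitem[Hadji et~al.(2022)]{hadji} A.~Hadji, T.~Hesselink and B.~Szab\'o. Optimal recovery and uncertainty quantification for distributed Gaussian process regression. arXiv:2205.03150, 2022.
\bibitem[Indyk and Woodruff(2005)]{indyk} P.~Indyk and D.~Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.
\bibitem[Juditsky and Lambert-Lacroix(2003)]{jll} A.~Juditsky and S.~Lambert-Lacroix. Nonparametric confidence set estimation. \emph{Math. Methods Statist.}, 2003.
\bibitem[Li and Lyu(2025)]{lilyu} Q.~Li and X.~Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960, 2025.
\bibitem[Raz and Tal(2019)]{raztal} R.~Raz and A.~Tal. Oracle separation of BQP and PH. \emph{STOC}, 2019.
\bibitem[Robins and van~der Vaart(2006)]{rvdv} J.~Robins and A.~van~der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 2006.
\bibitem[Szab\'o and van Zanten(2020)]{svz} B.~Szab\'o and H.~van Zanten. Adaptive distributed methods under communication constraints. \emph{Ann. Statist.}, 2020.
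\bibitem[Szab\'o et~al.(2023)]{svvz} B.~Szab\'o, L.~Vuursteen and H.~van Zanten. Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.}, 2023.
\bibitem[Yuan et~al.(2025)]{yuan} D.~Yuan, T.~Guo and Z.~Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. \emph{ICML}, 2025.
\bibitem[Zaman and Szab\'o(2022)]{zaman} A.~Zaman and B.~Szab\'o. Distributed nonparametric estimation under communication constraints. arXiv:2204.10373, 2022.
\bibitem[Zhang et~al.(2015)]{zhang} Y.~Zhang, J.~Duchi and M.~Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{JMLR}, 2015.
\bibitem[Zhu and Lafferty(2018)]{zhu} Y.~Zhu and J.~Lafferty. Distributed nonparametric regression under communication constraints. \emph{ICML}, 2018.
\end{thebibliography}

\appendix

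\section{Proof of $\hat f_k$ consistency}\label{appcons}
In this appendix and the next one, $f^*\in\F^s$. We treat real numbers as exact until the end of Appendix~\ref{appvalid}.

Let $g$ be bounded by a constant, and take $\phi_j$ at any resolution. Since $\E[(y_1-g(X_1))^2\mid X_1]\le C$ and $\pi\le\pi_+$, orthonormality gives
\begin{equation}\label{covbound}
  \E\Big(\sum_j\ip{c_j}{(y_1-g(X_1))\phi_j(X_1)}\Big)^2\le C\sum_j\norm{c_j}^2
\end{equation}
for all vectors $c_j$. Hence the average of $N$ independent copies of $\big((y_1-g(X_1))\phi_j(X_1)\big)_j$ has covariance at most $(C/N)I$.

\begin{lemma}\label{lemcentre}
For $k\in\mathcal K$, $v\in[s,2s]$ and $f^*\in\F^v$ we have $\E\norm{\hat f_k-f^*}_2^2\le C(k^{-2v}+k/n)$.
\end{lemma}
\begin{proof}
The entries of $\phi_j(X_1)\phi_j(X_1)^T$ are bounded by $Ck$ and have variance at most $Ck$. Also $\E\hat G_j\succeq\pi_-I$ and $k\le C\sqrt n$. By Bernstein's inequality, $\tilde G_j=\hat G_j$ for all $j$ with probability at least $1-n^{-2}$. Write $\Pi_kf^*=\sum_j\ip{a_j}{\phi_j}$. Projection onto $\G_k$ does not increase the distance to $\Pi_kf^*$, so on this event
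\[
  \norm{\hat f_k-\Pi_kf^*}_2^2\le\frac{4}{\pi_-^2}\sum_j\norm{\hat b_j-\hat G_ja_j}^2 .
\]
The vector $(\hat b_j-\hat G_ja_j)_j$ is an average of the kind described after \eqref{covbound}, with $g=\Pi_kf^*$. Its mean has norm at most $\pi_+\norm{f^*-\Pi_kf^*}_2$, and its covariance has trace at most $Ck/n$. Off the event the loss is bounded by a constant. Lemma~\ref{lemsobolev}(a) completes the proof.
\end{proof}

\section{Proof of validity of the ball}\label{appvalid}
In the next two lemmas $g\in\G_k$ is fixed, with $k\in\mathcal K$.

\begin{lemma}\label{lembeta}
We have $\norm{\beta}\le\pi_+\norm{f^*-g}_2$ and $\norm{f^*-g}_2^2\le C(\norm{\beta}^2+r^2)$.
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_{[K]}$. Then $\norm{\beta}=\norm{\Pi((f^*-g)\pi)}_2$, which gives the first bound. The function $h=\Pi f^*-g$ lies in $\V_{[K]}$, so $\norm{\Pi(h\pi)}_2\norm{h}_2\ge\int h^2\pi\ge\pi_-\norm{h}_2^2$. Therefore $\norm{\beta}\ge\pi_-\norm{h}_2-\pi_+\norm{f^*-\Pi f^*}_2$. It remains to use $\norm{f^*-\Pi f^*}_2\le CK^{-s}=Cr$.
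\end{proof}

\begin{lemma}\label{lemQ}
Let $\kappa_0$ be large enough. For each scheme in its range of $P$ and every $x\ge1$, with probability at least $1-C/x-1/n$,
\[
  \tfrac15\norm{\beta}^2-xr^2\le\hat Q(g)\le5\norm{\beta}^2+xr^2 .
\]
\end{lemma}
\begin{proof}
Let $\beta+e'$ and $\beta+e''$ be independent unbiased estimators of $\beta$ with covariances at most $\epsilon I$. The terms linear in $e'$, linear in $e''$ and bilinear in both are uncorrelated. So for fixed weights $\omega_j$,
\begin{equation}\label{varprod}
  \Var\Big(\sum_j\omega_j\ip{\beta_j+e_j'}{\beta_j+e_j''}\Big)\le2\epsilon\sum_j\omega_j^2\norm{\beta_j}^2+\epsilon^2d_0\sum_j\omega_j^2 .
\end{equation}
We show that
\begin{equation}\label{meanvar}
  \tfrac49\norm{\beta}^2\le\E\hat Q(g)\le4\norm{\beta}^2,\qquad \Var\hat Q(g)\le C\big(r^2\norm{\beta}^2+r^4\big).
\end{equation}
For the seeded scheme this will hold conditionally on the second parts, on an event of probability at least $1-1/n$. The claim then follows from Chebyshev's inequality at the deviation $\norm{\beta}^2/5+xr^2$. By \eqref{params} and \eqref{relations},
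\begin{equation}\label{twofacts}
  P_*/n\le r^2,\qquad P_*K/n^2=r^4 .
\end{equation}

\emph{Local scheme.} The statistic is an average of $P$ independent unbiased estimators of $\norm{\beta}^2$. Each obeys \eqref{varprod} with $\omega_j=1$ and $\epsilon=C/S$. The variance is thus at most $C(\norm{\beta}^2/n+PK/n^2)$, and \eqref{twofacts} applies.

\emph{Plain scheme.} The statistic is unbiased. The teams are independent, so \eqref{varprod} holds with $\omega_j=1$ and $\epsilon=Cw/n$. The variance is at most $C(w\norm{\beta}^2/n+w^2K/n^2)$, and $w^2\le P_*$.

\emph{Seeded scheme.} We have $2^m\le P_*\le P$, so $|G_\ell|S'$ is of order $2^{\ell-m}n$. If $m\ge1$, then $|G_0|S'\ge cn\log n/P_*\ge cK\log n$. For $b\ge2$, each coordinate of $(y_1-g(X_1))\phi_j(X_1)$ has $b$-th absolute moment at most $C^bb!\,K^{(b-2)/2}$. Bernstein's inequality and a union bound show that, for large $\kappa_0$, with probability at least $1-1/n$,
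\begin{equation}\label{screen}
  \norm{\hat\beta_j^{(2)}(G_\ell)-\beta_j}\le\eta_\ell\quad\text{for all }j\text{ and all }\ell<m .
\end{equation}
This event concerns all cells, whether reported or not, and does not involve the seed. Condition on second parts satisfying \eqref{screen}, which fixes the $\ell_j$.

Let $\bar W_j=W_j$ if $\ell_j<m$, and let $\bar W_j=\E W_j=\norm{\beta_j}^2$ otherwise. If $\ell_j<m$, the error in \eqref{screen} at level $\ell_j$ is at most half the norm of the estimate. So in both cases $\frac49\norm{\beta_j}^2\le\bar W_j\le4\norm{\beta_j}^2$. Since $\E\hat Q(g)=\sum_j\bar W_j$, the first part of \eqref{meanvar} follows.

If $\ell_j\ge1$, the threshold was not reached at level $\ell_j-1$. Hence $\norm{\beta_j}\le3\eta_{\ell_j-1}$ and
\[
  2^{\ell_j}\norm{\beta_j}^2\le C2^m\log n/n\le CP_*/n\le Cr^2 .
\]
The conditional mean of $\hat Q(g)$ given the seed therefore has variance
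\[
  \sum_j(2^{\ell_j}-1)\bar W_j^2\le Cr^2\norm{\beta}^2 .
\]
Given the seed, apply \eqref{varprod} with $\epsilon=C/n$ and $\omega_j=2^m\ind{L_j=\ell_j=m}$. Since $\E\omega_j^2\le2^m\le P_*$, the expected conditional variance is at most $C(P_*\norm{\beta}^2/n+P_*K/n^2)$. With \eqref{twofacts} this proves \eqref{meanvar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thupper}]
\emph{Coverage and radius.} Condition on the first parts. For each $k\in\mathcal K$ apply Lemma~\ref{lemQ} with $g=\hat f_k$ and $x=\kappa_1k/D$, so that $xr^2=\kappa_1k/n$. The set $\mathcal K$ is a geometric progression, so the total failure probability is at most $C/\kappa_1+o(1)$. This is below $\alpha/2$ for a large $\kappa_1\ge1$. Outside the failure event, Lemma~\ref{lembeta} gives, for large $\kappa_2$ and all $k\in\mathcal K$,
\[
  \norm{\hat f_k-f^*}_2^2\le\hat r_k^2\le C\big(\norm{\hat f_k-f^*}_2^2+k/n\big).
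\]
This proves \eqref{honest}. For $f^*\in\F^v$ with $v\in[u,t]$, take $k=[D_v]$. By Lemma~\ref{lemcentre} and Markov's inequality, the right-hand side is at most $M^2r_v^2$ with probability at least $1-\alpha/4$ if $M$ is large. Then $\norm{\hat f-f^*}_2\le\hat r\le Mr_v$.

\emph{Number of records.} The centres need at most $CB_0\log n$ records, and the local scheme needs at most $CB_0$ polynomials. We use the following consequence of the Chernoff bound. If a set contains at most $C\delta K$ fine cells and is independent of the data, then with probability at least $1-n^{-3}$ a machine has at most $C(\delta(S\wedge K)+\log n)$ nonempty cells in it.

In the plain scheme this holds with $\delta=1/w$, which gives $C(B_2+P\log n)$ records. In the seeded scheme $2^{-m}K\ge\log n$. So with probability at least $1-n^{-3}$, at most $C2^{-\ell}K$ cells have $L_j\ge\ell$, for every $\ell$. The number of records is then at most
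\[
  C\sum_{\ell=0}^m2^{\ell-m}P\big(2^{-\ell}(S\wedge K)+\log n\big)\le C\big(B_1\log^2n+P\log n\big),
\]
because $2^{-m}\le2\log n/P_*$. Finally $P\log n\le B_0$ by Assumption~\ref{asssize}. A machine that would exceed its quota sends a default message instead. The bound on the cost then holds surely, and all probabilities change by $o(1)$.

\emph{Rounding.} With probability $1-o(1)$ we have $\max_i|y_i|\le n$, and then all transmitted numbers are bounded by $n^C$. A machine with a larger number sends the default message. Round the numbers to multiples of $n^{-C'}$, so that a record or a polynomial takes $O(\log n)$ bits. The centres still lie in $\G_k$ and depend only on the first parts. They are Lipschitz functions of the records with constants polynomial in $n$, so they move by at most $1/n$ if $C'$ is large. The proof of Lemma~\ref{lemQ} uses the second parts only through \eqref{screen}, which also holds for the rounded values. The remaining rounding errors change $\hat Q(g)$ by at most $1/n=o(r^2)$. None of this affects the argument.
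\end{proof}

\section{Proof of the lower bounds}\label{applower}
We take the uniform design and standard Gaussian noise, and we may assume $B\ge1$.

\paragraph{A parametric submodel.} Fix a nonzero smooth function $\psi$ with $|\psi|\le1$ and compact support in $(0,1)^d$. Let $c_\psi=\int\psi^2$. At resolution $k$, let $\psi_j$ be $\psi$ with its argument rescaled to cell $j$, and put $f_\theta=\sum_{j\le k}\theta_j\psi_j$. Then
\begin{equation}\label{isom}
  \norm{f_\theta}_2^2=c_\psi\norm{\theta}^2/k .
\end{equation}
We use $(a,\rho)=(u,r_u)$ for part (a) of the theorem, and $(a,\rho)=(s,r)$ for parts (b) and (c). Set $\gamma=17M^2\rho^2/c_\psi$. By Lemma~\ref{lemsobolev}(b) there is a resolution $k$ of order $\rho^{-1/a}$ such that
\begin{equation}\label{member}
  \norm{\theta}^2\le2k\gamma\quad\Longrightarrow\quad f_\theta\in\F^a .
\end{equation}
Thus $k$ is of order $D_u$ in part (a), and of order $K$ in parts (b) and (c).

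\paragraph{Poissonization.} Give each machine an independent Poisson number of observations with mean $8S$. Let it run the protocol on the first $S$ of them, or on dummy data if there are fewer. Some machine has too few observations with probability at most $Pe^{-8S}(8e)^S\le n^{-3}$. So the guarantees of the protocol hold up to $o(1)$ in this experiment, in which we now work. We denote by $\E_\theta$ the expectation under $f^*=f_\theta$, and by $\T$ the transcript.

Fix the seed. The transcript takes at most $2^B$ values, so $H(\T)\le B$. The probability of a transcript given the data is a product of $P$ factors, the $p$-th of which depends only on the data of machine $p$. Hence, for every $\theta$, \emph{the machines are independent given $\T$}.

\paragraph{Scores.} With $\varepsilon_i=y_i-f_\theta(X_i)$ and sums over the observations of machine $p$, put
\[
  Z_{pj}=\sum_i\varepsilon_i\psi_j(X_i),\qquad V_{pj}=\sum_i\psi_j(X_i)^2 .
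\]
Let $Z_p=(Z_{pj})_j$, $V_p=\operatorname{diag}(V_{pj})_j$ and $Z=\sum_pZ_p$. The log-likelihood has gradient $Z$ and Hessian $-\sum_pV_p$. So for any statistic $\varphi\in[0,1]$, the function $h(\theta)=\E_\theta\varphi$ is smooth, with
\begin{equation}\label{derivs}
  \nabla h=\E_\theta[\varphi Z],\qquad\nabla^2h=\E_\theta\Big[\varphi\Big(ZZ^T-\sum_pV_p\Big)\Big].
\end{equation}
By Poissonization the pairs $(Z_{pj},V_{pj})$ are i.i.d.\ over $p$ and $j$, with a law that does not depend on $\theta$. Given $V_{pj}$, the variable $Z_{pj}$ is $\mathcal N(0,V_{pj})$. Moreover
\[
  \sigma^2:=\E V_{pj}=8c_\psi S/k,\qquad\E V_{pj}^2\le\sigma^4+\sigma^2 .
\]
The variable $V_{pj}$ is bounded by a Poisson variable with mean $8S/k$. So $\Prob{|Z_{pj}|>\tau}\le n^{-20}$ for $\tau^2=C(S/k+\log n)\log n$ with a large $C$. Note that
\begin{equation}\label{ntau}
  n/\tau^2\ge cP\,(S\wedge k)/\log^2n .
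\end{equation}
The truncated scores $\bar Z_{pj}=Z_{pj}\ind{|Z_{pj}|\le\tau}$ are symmetric and have variance at most $\sigma^2$. The Cauchy--Schwarz inequality gives $\E(Z_{pj}-\bar Z_{pj})^2\le Cn^{-9}$.

Let $\mu_p=\E_\theta[Z_p\mid\T]$. By \eqref{derivs}, the Fisher information of the transcript is $J(\theta)=\Cov_\theta(\sum_p\mu_p)$.

\begin{lemma}\label{lemscores}
For every seed and every $\theta$,
\[
  \tr J(\theta)\le5\tau^2B,\qquad
  \E_\theta\Big|\sum_{p\ne q}\ip{\mu_p}{\mu_q}\Big|\le C\tau\sqrt{nB/k}+1 .
\]
\end{lemma}
\begin{proof}
For $p\ne q$, conditional independence gives $\ip{\mu_p}{\mu_q}=\E_\theta[\ip{Z_p}{Z_q}\mid\T]$, which has mean zero. So $\tr J=\sum_p\E_\theta\norm{\mu_p}^2$. Lemma~\ref{lemkey}(a), applied to the truncated scores, bounds this by $4\tau^2B+CPkn^{-9}\le5\tau^2B$.

The variables $Z_{pj}Z_{qj}-\bar Z_{pj}\bar Z_{qj}$, indexed by $j$ and $p<q$, are orthogonal by symmetry. Each has second moment at most $C\sigma^2n^{-9}$. So truncation changes $\sum_{p\ne q}\ip{Z_p}{Z_q}$ by at most $1$ in $L_2$. Now apply Lemma~\ref{lemkey}(b) and use $P\sigma^2\le Cn/k$.
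\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlower}(a)]
Let $\theta\sim\mathcal N(0,\gamma I)$, and let $f_{\hat\theta}$ be the projection of $\hat f$ onto the span of the $\psi_j$. By \eqref{isom} and \eqref{member}, the event $\norm{\hat\theta-\theta}^2\le k\gamma/17$ has probability at least $1-2\alpha-o(1)$. Any fixed ball of this radius has prior mass at most $\Prob{\chi^2_k\le k/17}\le e^{-k/2}$. By Lemma~\ref{leminfo}(b), $\MI(\theta;\T\mid\text{seed})\ge ck$.

On the other hand, Lemmas~\ref{leminfo}(c) and~\ref{lemscores} bound this information by $5\gamma\tau^2B/2$. Since $k/\gamma\ge cn$, we obtain $B\ge cn/\tau^2$. The claim follows from \eqref{ntau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlower}(b) and (c)]
\emph{The prior.} In case (b) let $A(\theta)=I$. In case (c), where there is no seed, let
\[
  A(\theta)=\big(I+J(\theta)/\lambda\big)^{-1},\qquad\lambda=5\tau^2B/k .
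\]
In both cases $0\prec A\preceq I$ and $\tr A\ge k/2$. In case (c) the latter follows from Lemma~\ref{lemscores} and Jensen's inequality. The laws of the data for different $\theta$ are equivalent, so the probability of each transcript is either identically zero or smooth and positive. Hence $J$ and $A^{1/2}$ are smooth, and $A^{1/2}$ is bounded. For a standard Brownian motion $\xi$ in $\R^k$, the equation
\[
  d\theta_x=A(\theta_x)^{1/2}\,d\xi_x,\qquad\theta_0=0,
\]
therefore has a solution on $[0,\gamma]$. By It\^o's formula, $\norm{\theta_\gamma}^2$ is the sum of $\int_0^\gamma\tr A(\theta_x)\,dx\in[k\gamma/2,k\gamma]$ and a centered term of variance at most $4\int_0^\gamma kx\,dx=2k\gamma^2$. So with probability at least $1-32/k$ we have $k\gamma/4\le\norm{\theta_\gamma}^2\le2k\gamma$. On this event $f_{\theta_\gamma}\in\F^s$ and $\norm{f_{\theta_\gamma}}_2>2Mr$.

\emph{Reduction to a second derivative.} Let $\varphi$ be the conditional probability of the event $\norm{\hat f}_2\le\hat r\le Mr$ given the transcript and the seed, and let $h(\theta)=\E_\theta\varphi$. By \eqref{honest} and \eqref{small}, $h(0)\ge1-2\alpha-o(1)$. On this event the ball contains no function of norm above $2Mr$, so \eqref{honest} gives $\E h(\theta_\gamma)\le\alpha+o(1)$. The gradient of $h$ is bounded, and It\^o's formula yields
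\begin{equation}\label{ito}
  1-3\alpha-o(1)\le h(0)-\E h(\theta_\gamma)\le\frac\gamma2\sup_\theta\big|\tr\big(A(\theta)\nabla^2h(\theta)\big)\big| .
\end{equation}
Fix $\theta$ and the seed; the bounds below are uniform in both. By \eqref{derivs} and conditional independence,
\begin{equation}\label{split}
  \tr(A\nabla^2h)=\E_\theta\Big[\varphi\sum_p\big(Z_p^TAZ_p-\tr(AV_p)\big)\Big]+\E_\theta\Big[\varphi\sum_{p\ne q}\mu_p^TA\mu_q\Big].
\end{equation}

\emph{Terms within machines.} The summands of the first sum are independent and centered. Each has variance $2\sum_{j,j'}A_{jj'}^2\,\E[V_{pj}V_{pj'}]\le2k(\sigma^4+\sigma^2)$. The first term of \eqref{split} is thus at most $C(n/\sqrt{PK}+\sqrt n)$ in absolute value. Since $\gamma$ is of order $D/n$, its contribution to \eqref{ito} is at most
\[
  C\Big(\sqrt{P_*/P}+D/\sqrt n\Big)=o(1).
\]
As $\alpha<1/3$, every uniform bound $\Gamma$ on the absolute value of the second term must satisfy
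\begin{equation}\label{gammabound}
  \Gamma\ge cn/D .
\end{equation}

\emph{Case (b).} By Lemma~\ref{lemscores} we may take $\Gamma=C\tau\sqrt{nB/K}+1$. Then \eqref{gammabound} gives
\[
  B\ge c\,\frac{n}{\tau^2}\cdot\frac{K}{D^2}=\frac{cn}{\tau^2P_*},
\]
and \eqref{ntau} finishes this case.

\emph{Case (c).} In a plain protocol $\mu_p$ depends only on the message of machine $p$. The $\mu_p$ are therefore independent and centered, and their covariances $J_p$ add up to $J$. Consequently
\[
  \E_\theta\Big(\sum_{p\ne q}\mu_p^TA\mu_q\Big)^2=2\sum_{p\ne q}\tr(AJ_pAJ_q)\le2\tr(AJAJ)\le2k\lambda^2,
\]
because the eigenvalues of $AJ$ lie in $[0,\lambda]$. We may take $\Gamma=C\tau^2B/\sqrt K$. Then \eqref{gammabound} gives $B\ge cn/(\tau^2\sqrt{P_*})$, and we conclude by \eqref{ntau}.
\end{proof}

\section{Technical results}
For two machines and sign vectors, part (b) of the next lemma is a form of the Gap-Hamming lower bound \citep{cr,hlps,gstw}. We need it for many machines and for coordinates whose variance may be much smaller than their range, as happens when most cells of a machine are empty. Conditioning two vectors in opposite orders is a familiar device from two-party information inequalities.

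\begin{lemma}\label{lemkey}
Let $Z_1,\dots,Z_P\in\R^k$ be independent, with i.i.d.\ centered coordinates of variance $\sigma^2$ that are bounded in absolute value by $\tau$. Let $\T$ take finitely many values, and suppose that $Z_1,\dots,Z_P$ are also independent given $\T$. Put $Q=\sum_{p<q}\ip{Z_p}{Z_q}$. Then
\[
  \text{(a)}\quad\sum_p\E\norm{\E[Z_p\mid\T]}^2\le2\tau^2H(\T),\qquad
  \text{(b)}\quad\E\big(\E[Q\mid\T]\big)^2\le10P\sigma^2\tau^2H(\T).
\]
\end{lemma}
\begin{proof}
Let $\nu_0$ be the law of $Z_{pj}$. Let $\nu$ be its conditional law given $\T$ and $Z_{p1},\dots,Z_{p,j-1}$, with mean $m_\nu$ and standard deviation $\sigma_\nu$. Put $\iota_{pj}=\E\KL(\nu\,\|\,\nu_0)$. The chain rule and independence give
\begin{equation}\label{chain}
  \sum_j\iota_{pj}=\MI(Z_p;\T),\qquad\sum_p\MI(Z_p;\T)\le\MI(Z_1,\dots,Z_P;\T)\le H(\T).
\end{equation}
By Lemma~\ref{leminfo}(a), $\E m_\nu^2\le2\tau^2\iota_{pj}$. Since $\E[Z_{pj}\mid\T]=\E[m_\nu\mid\T]$, part (a) follows from Jensen's inequality.

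Define $a_{pj}\ge0$ by $a_{pj}^2=\E[\sigma_\nu^2\mid\T]$. Then
\begin{equation}\label{first}
  \sigma^2-\E a_{pj}^2=\E m_\nu^2\le2\tau^2\iota_{pj}.
\end{equation}
The number $\sigma_\nu$ is the minimum over $|z_0|\le\tau$ of the $L_2$-norm of $(z-z_0)\sqrt{d\nu(z)}$, and the same holds for $\sigma$ and $\nu_0$. The triangle inequality and Lemma~\ref{leminfo}(a) give
\[
  (\sigma_\nu-\sigma)^2\le4\tau^2\int\big(\sqrt{d\nu}-\sqrt{d\nu_0}\big)^2\le4\tau^2\KL(\nu\,\|\,\nu_0).
\]
The triangle inequality in $L_2$, conditionally on $\T$, now yields
\begin{equation}\label{second}
  \E(a_{pj}-\sigma)^2\le\E(\sigma_\nu-\sigma)^2\le4\tau^2\iota_{pj}.
\end{equation}
Define $b_{pj}$ and $\iota'_{pj}$ in the same way, but conditioning on $\T$ and $Z_{p,j+1},\dots,Z_{pk}$. They satisfy \eqref{chain}--\eqref{second} as well.

We next bound the conditional variance of $Q$ from below. Let $\Sigma_p=\Cov(Z_p\mid\T)$, and expand $Q$ around the conditional means of the $Z_p$. By conditional independence, the bilinear terms are conditionally uncorrelated with each other and with the linear terms. So
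\[
  \Var(Q\mid\T)\ge\sum_{p<q}\tr(\Sigma_p\Sigma_q).
\]
Take Cholesky factorizations $\Sigma_p=LL^T$ and $\Sigma_q=UU^T$, with $L$ lower triangular and $U$ upper triangular. If the matrices are singular, add $\epsilon I$ and let $\epsilon\to0$ afterwards. Given $\T$, the number $L_{jj}^2$ is the mean squared error of the best affine prediction of $Z_{pj}$ from the preceding coordinates. Hence $L_{jj}^2\ge a_{pj}^2$, and likewise $U_{jj}^2\ge b_{qj}^2$. The matrix $L^TU$ is upper triangular with diagonal entries $L_{jj}U_{jj}$. Therefore
\[
  \tr(\Sigma_p\Sigma_q)=\sum_{j,j'}(L^TU)_{jj'}^2\ge\sum_ja_{pj}^2b_{qj}^2 .
\]
Since $\E Q^2=\sum_{p<q}k\sigma^4$, we obtain
\begin{equation}\label{deficit}
  \E\big(\E[Q\mid\T]\big)^2=\E Q^2-\E\Var(Q\mid\T)\le\sum_{p<q}\sum_j\E\big(\sigma^4-a_{pj}^2b_{qj}^2\big).
\end{equation}
For real $a$ and $b$, the inequality $a^2b^2\ge2\sigma^2ab-\sigma^4$ implies
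\begin{align*}
  \sigma^4-a^2b^2&\le\sigma^2\big\{(\sigma^2-a^2)+(\sigma^2-b^2)+(a-b)^2\big\}\\
  &\le\sigma^2\big\{(\sigma^2-a^2)+(\sigma^2-b^2)+2(a-\sigma)^2+2(b-\sigma)^2\big\}.
\end{align*}
By \eqref{first} and \eqref{second}, each summand in \eqref{deficit} is at most $10\sigma^2\tau^2(\iota_{pj}+\iota'_{qj})$. Summing with the help of \eqref{chain} proves (b).
\end{proof}

\section{Tools}
We collect the standard facts used above.

\subsection{Sobolev spaces}
\begin{lemma}\label{lemsobolev}
Uniformly in $v\in[s,2s]$ and in the resolution $k$:
\begin{enumerate}
\item[(a)] $\norm{f-\Pi_kf}_2\le Ck^{-v}\norm{f}_{\mathcal H^v}$ \citep{birman};
\item[(b)] the functions of Appendix~\ref{applower} satisfy $\norm{f_\theta}^2_{\mathcal H^v}\le Ck^{2v-1}\norm{\theta}^2$.
\end{enumerate}
\end{lemma}
For integer $vd$ both bounds follow by rescaling on each cell. Interpolation between the orders $0$ and $\lceil2sd\rceil$ gives the general case, with uniform constants.

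\subsection{Bernstein's inequality}
\begin{lemma}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ with $\E|\zeta_1|^b\le\frac12b!\,\omega^2\kappa^{b-2}$ for all integers $b\ge2$. Then for every $x>0$, with probability at least $1-2e^{-x}$,
\[
  \Big|\frac1N\sum_i\zeta_i-\E\zeta_1\Big|\le\sqrt{2\omega^2x/N}+\kappa x/N .
\]
\end{lemma}

\subsection{Information inequalities}
\begin{lemma}\label{leminfo}
\leavevmode
\begin{enumerate}
\item[(a)] For probability measures $\nu$ and $\nu_0$, we have $\big(\int|d\nu-d\nu_0|\big)^2\le2\KL(\nu\,\|\,\nu_0)$ and $\int(\sqrt{d\nu}-\sqrt{d\nu_0})^2\le\KL(\nu\,\|\,\nu_0)$.
\item[(b)] Suppose an event has probability $p$ under the joint law of $(\theta,\hat\theta)$, and probability at most $q$ under the product of the marginals. Then $\MI(\theta;\hat\theta)\ge p\log(1/q)-\log2$.
\item[(c)] Let $\theta\sim\mathcal N(0,\gamma I)$. Let $\T$ take finitely many values, whose probabilities are smooth and positive in $\theta$, with Fisher information $J(\theta)$. Then $\MI(\theta;\T)\le\frac\gamma2\,\E\tr J(\theta)$.
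\end{enumerate}
\end{lemma}
Part (a) consists of Pinsker's inequality and the usual bound on the Hellinger distance. Part (b) is Fano's inequality. Part (c) is the logarithmic Sobolev inequality of \citet{gross}, applied to the probability of each value of $\T$ and summed; see also \citet{aras}.

\end{document}
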